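# Learning the graph for semi-supervised learning from a single instance

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based semi-supervised learning is only as good as its graph. Balcan and Sharma showed that the graph can be learned from many fully labeled instances of a problem. For the bandwidth of a Gaussian kernel on $n$ points, their worst-case bound on the number of instances is linear in $n$.

We show that the harmonic algorithm needs no training instances. Given one data set with $\ell$ randomly placed labels, leave-one-out selection finds a graph whose loss on the unlabeled points is within $O(\sqrt{D\log n/\ell})$ of the best graph in the family, run on the same labels. Here $D$ is a dimension of the family, at most $p$ for Gaussian kernels with $p$ parameters. The data and the labels are arbitrary, and the loss may be any bounded Lipschitz loss. The rate is optimal, and for a fixed number of bandwidths the algorithm runs in polynomial time.

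The min-cut algorithm behaves very differently. Tuning its single bandwidth needs polynomially many labels, and is NP-hard even when all labels are known. Finally, for harmonic labels rounded at exactly $1/2$, the pseudo-dimension is superlogarithmic, and a subpolynomial upper bound would separate the permanent from the determinant.

## 1 Introduction

Semi-supervised learning is meant for situations in which labels are hard to get. Graph-based methods join similar examples by edges and spread the few known labels along them [BC01, ZGL03]. Their accuracy depends heavily on the edge weights, which have traditionally been chosen by heuristics [Z05].

**Problem formulation**: We have $n$ examples, of which a small set $L$ is labeled, and a family of graphs $G(\rho)$ on the examples. A fixed algorithm extends the labels to the remaining set $U$. We want a parameter $\rho$ for which the loss on $U$ is nearly as small as possible.

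Balcan and Sharma [BS21] gave the first guarantees for this problem, by learning $\rho$ from other instances of the same domain. Their distributional result for the Gaussian bandwidth uses on the order of $n$ fully labeled instances, hence on the order of $n^2$ labels. Their online results assume randomly perturbed distances. They suggest that one instance may not be enough. Yet a typical user has one data set and a few labels. Do those labels already determine a good graph?

We prove that they do for the harmonic algorithm, provided that they are placed at random.

### 1.1 Our results

**Learning from a single instance**: For every family of graphs, we select a graph with excess loss $O(\sqrt{D\log n/\ell})$ (Theorem 5). The quantity $D$ is the VC dimension of comparing two edge weights. In particular, $O(\log n/\epsilon^2)$ labels in total suffice to come within $\epsilon$ of the best bandwidth in $(0,\infty)$. No labels are held out, and nothing is assumed about smoothness, separation or the range of the distances. For a fixed number of bandwidths the selection takes polynomial time (Theorem 6). No learner achieves a better rate (Theorem 7).

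**Min-cut**: The harmonic and min-cut algorithms are often treated as interchangeable, but they differ sharply when the graph must be learned. For min-cut, it is NP-hard to tell whether some bandwidth in a fixed interval labels almost everything correctly or every such bandwidth labels everything wrongly. On a single instance, $\Omega(n^{1/3})$ labels are necessary (Theorem 9).

**Exact rounding**: Our upper bounds cover squared loss, margin loss and the classification error of randomized rounding. They do not cover the error of rounding at exactly $1/2$. For that loss we show that a logarithmic bound is false: the pseudo-dimension lies between $\Omega(\log^2 n)$ and $O(n\log n)$. We do not close this gap. We prove that an upper bound of $n^{o(1)}$ would settle Valiant's permanent versus determinant problem over the reals (Theorem 10).

**Key challenges**: The labels that evaluate a graph are also its input, and a single label can determine every prediction. Bounds for validation sets and for uniformly stable algorithms therefore do not apply. Holding out $k$ labels leads to a bound of order $k/\ell+\sqrt{D\log n/k}$, which gives only a cube-root rate. In addition, the weights may span arbitrarily many orders of magnitude, so a fixed grid of parameters does not suffice.

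### 1.2 Related work

*Learning the graph*: For the Gaussian bandwidth, [BS21] give a pseudo-dimension bound of $\Theta(n)$, with the lower bound proved for min-cut. Later work treats sparse graphs and approximate feedback [SJ23], several kernel parameters [BNS25], and parameters of the labeling algorithm [DHS25]. Wang et al. [WMHL26] obtain regret bounds for harmonic labels with random misclassification costs. Their bounds are polynomial in $n$ and in the ratio of the extreme weights. All these works learn across instances. Zhang and Lee [ZL06] proposed minimizing the leave-one-out loss on one instance, without a guarantee. We show that this criterion is minimax optimal. Single-instance stability bounds such as [BMN04] concern a fixed graph and a regularized objective.

*Leave-one-out estimates*: Comparing leave-one-out with a holdout estimate goes back to Devroye and Wagner [DW79]. Feldman and Vondrák [FV18] prove a generalization bound of the same shape as Theorem 4 under uniform stability. Our proof uses products over a random subset, as in Impagliazzo and Kabanets [IK10]. Uniform approximation of the loss as a function of the parameter is studied in [BSV20].

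*Hardness*: Sharma [S26] proves NP-hardness of tuning for cutting planes, linkage clustering and the Lasso. Our reduction combines complementary pairs of nodes, as in [BS21], with the use of a parabola to encode binary choices, as in [M96]. The link between real zeros and the permanent is due to Koiran [K11]. See [KPTT15] for polynomials with quadratic exponents and [HY21] for the connection with parametric shortest paths. Koiran's real $\tau$-conjecture was recently disproved [F26], but those expressions are too large to improve our pseudo-dimension bound.

## 2 Notation and definitions

Let $V$ be a set of $n\ge2$ examples with target labeling $\tau:V\to\{0,1\}$. A graph is an assignment of a weight $w(e)\ge0$ to each pair $e$ of examples.

For $L\subseteq V$, let $H_L(v,j)$ be the probability that $j$ is the first node of $L$ visited by the random walk from $v$, which moves with probabilities proportional to $w$. The *harmonic label* [ZGL03] is
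$$f_{w,L}(v)=\sum_{j\in L}H_L(v,j)\,\tau(j).$$
If the component of $v$ contains no node of $L$, we set $f_{w,L}(v)=1/2$. The *min-cut* algorithm [BC01] instead outputs a labeling that agrees with $\tau$ on $L$ and cuts the least total weight.

We fix a loss $\phi:[0,1]\times\{0,1\}\to[0,1]$ that is $\beta$-Lipschitz in its first argument, with $\beta\ge1$. Absolute loss has $\beta=1$ and squared loss has $\beta=2$. The expected classification error of rounding at a uniformly random threshold in $[\frac12-\gamma,\frac12+\gamma]$ has $\beta=1/(2\gamma)$.

*Problem statement*: The examples and $\tau$ are arbitrary. The set $L$ is uniformly random of size $\ell$, where $1\le\ell\le n/2$, and $U=V\setminus L$. We see $\tau$ on $L$ and must choose a graph from a family $\{w_\rho\}$ to minimize
$$R(w,L)=\frac1{|U|}\sum_{u\in U}\phi\big(f_{w,L}(u),\tau(u)\big).$$
Some assumption on the placement of $L$ is needed, as the example in [BS21, Section 4.1] shows. The learner can compute the *leave-one-out loss*
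$$\hat R(w,L)=\frac1\ell\sum_{i\in L}\phi\big(f_{w,L\setminus\{i\}}(i),\tau(i)\big).$$

**Definition 1** (Comparison dimension). A *comparison* consists of a data set, two pairs $e,e'$ in it and a number $c\ge0$. The parameter $\rho$ answers it by $\mathbb I[w_\rho(e)>c\,w_\rho(e')]$. The *comparison dimension* of the family is the VC dimension of this class of functions on comparisons.

This dimension does not involve the labeling algorithm, and it is small for the usual families.

- For *threshold graphs*, each comparison holds on an interval of thresholds. So $k$ comparisons have at most $2k+1$ answer patterns, and the dimension is at most $2$.
- For the *Gaussian family with $p$ bandwidths*, $w_\theta(e)=\exp(-\sum_{i\le p}\theta_i d_i(e)^2)$, where the $d_i$ are metrics and $\theta_i=1/\sigma_i^2$. Each comparison is a linear inequality in $\theta$, so the dimension is at most $p$. The same holds for Mahalanobis metrics with $p$ entries and for polynomial kernels whose base is nonnegative and affine in $p$ parameters.
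- If $\ln w_\rho(e)$ is computed from $p$ real parameters by $t$ arithmetic operations and branchings, as for a ReLU embedding, the dimension is $O(pt)$ [GJ95].

**Definition 2** (Pseudo-dimension). A class of real functions *shatters* $x_1,\dots,x_m$ if there are $r_1,\dots,r_m$ such that the vectors $(\mathbb I[h(x_i)>r_i])_{i\le m}$, for $h$ in the class, take all $2^m$ values. The pseudo-dimension is the largest such $m$.

## 3 General tools for learning graphs

Our first tool says that polynomially many comparisons nearly determine all harmonic labels, for every labeled set at once. For $\epsilon\in(0,1]$ put
$$\eta=\epsilon/n^3,\qquad J=\lceil\eta^{-1}\ln(n^4/\epsilon)\rceil.$$
Let $\mathcal C_\epsilon$ consist of all comparisons $(e,e',c)$ on $V$ with $c=0$ or $c=\exp(j\eta)$ for an integer $-1\le j\le J$.

**Theorem 3.** *We have $|\mathcal C_\epsilon|\le n^8/(2\epsilon^2)$. If two graphs $w,w'$ give the same answers on $\mathcal C_\epsilon$, then $|f_{w,L}(v)-f_{w',L}(v)|\le\epsilon$ for all $L$, $\tau$ and $v$.*

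*Proof Sketch.* A harmonic label is the probability of an event for a random spanning tree. Sort the edges by weight and split them into blocks at large gaps. With high probability the tree takes a fixed number of edges from each block. The sizes of the gaps then cancel, and the comparisons nearly determine the ratios inside each block. The full proof is in Appendix A.1. ∎

Our second tool says that the leave-one-out loss is as reliable as a fresh validation set of size $\Omega(\ell/\beta)$.

**Theorem 4.** *For every graph $w$, every $\tau$ and every $K\ge1$,*
$$\Pr_L\Big[\,|\hat R(w,L)-R(w,L)|>12\sqrt{\beta K/\ell}\,\Big]\le2e^{-K}.$$

*Proof Sketch.* For the analysis only, hold out a random subset of $L$. A product of centered losses over this subset has expectation at most one. Tilting the law of the subset shows that, for a fixed $L$, the product is large on average whenever $\hat R$ and $R$ differ. The error terms are small because hitting probabilities sum to at most one. See Appendix A.2. ∎

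## 4 Semi-supervised learning from a single instance

### 4.1 Leave-one-out selection

**Algorithm 1** (Single-instance graph selection).

1. Without using any labels, choose one graph of the family for each answer pattern that the family realizes on $\mathcal C_{1/n}$. Call this set $\mathcal N$.
2. Let $\hat w$ minimize $\hat R(w,L)$ over $\mathcal N$.
3. Output the labels $f_{\hat w,L}$.

**Theorem 5.** *Suppose the family has comparison dimension at most $D$, where $D\ge1$. For every data set, every $\tau$ and every $\delta\in(0,1)$, with probability at least $1-\delta$ over $L$,*
$$R(\hat w,L)\le\inf_\rho R(w_\rho,L)+25\sqrt{\frac{\beta\,(10D\ln n+\ln(2/\delta))}{\ell}}.$$

*Proof.* By Theorem 3 and Sauer's lemma, $|\mathcal N|\le(|\mathcal C_{1/n}|+1)^D\le n^{10D}$. Let $K=10D\ln n+\ln(2/\delta)$ and $\xi=\sqrt{\beta K/\ell}$. We may assume $\xi\le1$.

By Theorem 4 and a union bound, with probability at least $1-\delta$ we have $|\hat R-R|\le12\xi$ throughout $\mathcal N$. Then $R(\hat w,L)\le\min_{w\in\mathcal N}R(w,L)+24\xi$. By Theorem 3, this minimum exceeds the infimum over the family by at most $\beta/n\le\xi$. ∎

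**Remark 1.** On the same event, $|\hat R-R|\le13\xi$ for every graph in the family. So any procedure that finds a small leave-one-out loss, such as gradient descent on an embedding, comes with a certificate.

**Remark 2.** Take $\phi$ to be the ramp loss with margin $\gamma$. The classification error of rounding $f_{\hat w,L}$ at $1/2$ is then at most the smallest $\gamma$-margin error in the family plus $O(\sqrt{K/(\gamma\ell)})$.

### 4.2 Efficient algorithms

**Theorem 6.** *For the Gaussian family with $p$ bandwidths, Algorithm 1 can be run with $n^{O(p)}$ arithmetic operations, comparisons and evaluations of $\exp$ and $\ln$.*

*Proof.* The nontrivial comparisons are the inequalities $\sum_i\theta_i(d_i(e')^2-d_i(e)^2)>j\eta$. Their boundaries, together with the coordinate hyperplanes, form an arrangement of polynomially many hyperplanes in $\mathbb R^p$. A point in each face can be listed in $n^{O(p)}$ operations [EOS86]. For $p=1$ this is sorting. Keep one point of the positive orthant for each answer pattern. Each value of $\hat R$ takes $\ell$ linear solves. ∎

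### 4.3 A matching lower bound

A *learner* is any rule, possibly randomized, that maps the data set, $L$ and $\tau|_L$ to predictions in $[0,1]^U$. It need not use a graph. Its *excess loss* is its average absolute loss on $U$ minus the infimum of that loss over the family.

**Theorem 7.** *Let $n$ be sufficiently large, $\ell\ge100$ and $p\ell\le\sqrt n$. There are $p$ Euclidean metrics on $n$ points with the following property. For every learner there is a $\tau$ for which its expected excess loss, relative to harmonic labels in the Gaussian family with $p$ bandwidths, is at least*
$$\frac1{64}\min\Big\{1,\ \sqrt{p\,\lfloor\tfrac18\log_2n\rfloor/\ell}\Big\}.$$

*Proof Sketch.* We make the walk follow a chain and leave it at a position selected by the bandwidth. One bandwidth then controls the labels of $\Omega(\log n)$ large groups independently. Giving each group a small hidden bias yields the bound. See Appendix B. ∎

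### 4.4 Distributional setting

Theorem 3 also applies in the model of [BS21], where $L$ need not be random.

**Corollary 8.** *Let the comparison dimension be at most $D$, where $D\ge1$. Draw $T$ independent instances $(V,L,\tau)$ with at most $n$ points from any distribution. With probability at least $1-\delta$, for all $\rho$, the average of $R(w_\rho,L)$ is within $O\big(\sqrt{(D\log(n\beta T)+\log(1/\delta))/T}\big)$ of its expectation.*

*Proof.* Take $\epsilon=1/(\beta T)$ and pool the lists $\mathcal C_\epsilon$ of the $T$ instances. There are at most $(Tn^8/\epsilon^2)^D$ answer patterns, and parameters with the same pattern have losses within $1/T$ on every instance. Massart's lemma bounds the empirical Rademacher complexity by $1/T+O(\sqrt{D\log(n\beta T)/T})$. The standard Rademacher bound [BM02] gives the claim. ∎

## 5 Min-cut and exact rounding

We now consider a single bandwidth, $w(u,v)=\exp(-\|u-v\|^2/\sigma^2)$, with classification error as the loss.

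**Theorem 9.** *Consider the min-cut algorithm.*

*(a) Fix $\delta>0$, and let $\sigma_0=\sqrt{2/\ln6}$ and $\sigma_1=\sqrt{2/\ln4}$. Given points with $0/1$ coordinates, a set $L$ of size two and all of $\tau$, it is NP-hard to distinguish the following cases.*

- *For all $\sigma\in[\sigma_0,\sigma_1]$, the unique min-cut has error $1$.*
- *The unique min-cut at $\sigma_0$ has error $1$, but at some $\sigma\in[\sigma_0,\sigma_1-0.025]$ every min-cut has error at most $\delta$.*

*(b) There is a constant $c>0$ such that, for large $n$ and $100\le\ell\le cn^{1/3}$, some set of $n$ Euclidean points forces every learner to have expected excess loss at least $1/64$ for some $\tau$.*

*Proof Sketch.* We build a cut function that equals, up to a term independent of the cut, the squared difference between a linear function of $t=\exp(-2/\sigma^2)$ and a number whose digits are node labels. As $\sigma$ varies, the min-cut visits every digit string. A small additional term rewards strings that solve a Max-Cut instance. See Appendix C. ∎

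**Remark 3.** By part (a), it is NP-hard to locate, even to within $0.01$, the end of the maximal interval containing $\sigma_0$ on which the min-cut is constant. Unless P $=$ NP, the polynomial bound stated for this task in [BS21, Section 4.2.3] therefore cannot hold on all inputs. The reduction says nothing about smoothed inputs.

Let $P(n)$ be the pseudo-dimension of the class, indexed by $\sigma$, of classification errors of harmonic labels rounded at $1/2$, on Euclidean instances with at most $n$ points.

**Theorem 10.** *We have $P(n)=\Omega(\log^2n)$ and $P(n)=O(n\log n)$. If $P(n)=n^{o(1)}$, then the permanent is not the determinant of a polynomial-size matrix of real affine forms.*

*Proof Sketch.* On a graph with a symmetry that swaps the two classes, $f-\frac12$ can reproduce the sign of any branching program whose inputs are exponentials in $1/\sigma^2$. Parametric shortest paths give the lower bound. A small determinant for the permanent would give programs that read polynomially many binary digits of $1/\sigma^2$. See Appendix D. ∎

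In contrast, randomizing the threshold by as little as $n^{-100}$ gives sample complexity logarithmic in $n$, by Corollary 8.

## References

- [BC01] A. Blum, S. Chawla. Learning from labeled and unlabeled data using graph mincuts. ICML 2001.
- [BM02] P. Bartlett, S. Mendelson. Rademacher and Gaussian complexities. JMLR, 2002.
- [BMN04] M. Belkin, I. Matveeva, P. Niyogi. Regularization and semi-supervised learning on large graphs. COLT 2004.
- [BNS25] M.-F. Balcan, A. T. Nguyen, D. Sharma. Algorithm configuration for structured Pfaffian settings. TMLR, 2025.
- [BS21] M.-F. Balcan, D. Sharma. Data driven semi-supervised learning. arXiv:2103.10547.
- [BSV20] M.-F. Balcan, T. Sandholm, E. Vitercik. Refined bounds for algorithm configuration. ICML 2020.
- [C83] P. Carstensen. The complexity of some problems in parametric linear and combinatorial programming. PhD thesis, Michigan, 1983.
- [DHS25] A. Y. Du, E. Huang, D. Sharma. Tuning algorithmic and architectural hyperparameters in graph-based semi-supervised learning with provable guarantees. arXiv:2502.12937.
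- [DW79] L. Devroye, T. Wagner. Distribution-free inequalities for the deleted and holdout error estimates. IEEE Trans. Inf. Theory, 1979.
- [EOS86] H. Edelsbrunner, J. O'Rourke, R. Seidel. Constructing arrangements of lines and hyperplanes with applications. SIAM J. Comput., 1986.
- [F26] D. Frijio. A disproof of the $\tau$-conjecture for Newton polygons. arXiv:2612.49731.
- [FV18] V. Feldman, J. Vondrák. Generalization bounds for uniformly stable algorithms. NeurIPS 2018.
- [GJ95] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.
- [HY21] P. Hrubeš, A. Yehudayoff. Shadows of Newton polytopes. CCC 2021.
- [IK10] R. Impagliazzo, V. Kabanets. Constructive proofs of concentration bounds. RANDOM 2010.
- [K11] P. Koiran. Shallow circuits with high-powered inputs. ICS 2011.
- [KPTT15] P. Koiran, N. Portier, S. Tavenas, S. Thomassé. A $\tau$-conjecture for Newton polygons. Found. Comput. Math., 2015.
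- [M96] T. Matsui. NP-hardness of linear multiplicative programming and related problems. J. Global Optim., 1996.
- [MS01] K. Mulmuley, P. Shah. A lower bound for the shortest path problem. JCSS, 2001.
- [MV97] M. Mahajan, V. Vinay. Determinant: combinatorics, algorithms, and complexity. Chicago J. Theor. Comput. Sci., 1997.
- [S26] D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.
- [SJ23] D. Sharma, M. Jones. Efficiently learning the graph for semi-supervised learning. UAI 2023.
- [V79] L. Valiant. Completeness classes in algebra. STOC 1979.
- [W96] D. Wilson. Generating random spanning trees more quickly than the cover time. STOC 1996.
- [WMHL26] Z. Wang, Y. Miao, Y. Hu, H. Liu. Sharp root anti-concentration via projective incidence and ordered root laws. arXiv:2608.01670.
- [Z05] X. Zhu. Semi-supervised learning with graphs. PhD thesis, CMU, 2005.
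- [ZGL03] X. Zhu, Z. Ghahramani, J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. ICML 2003.
- [ZL06] X. Zhang, W. S. Lee. Hyperparameter learning for graph based semi-supervised learning algorithms. NIPS 2006.

# Appendix

## A Proofs of the general tools

### A.1 Proof of Theorem 3

There are at most $n^4/4$ ordered pairs $(e,e')$. Since $\ln(n^4/\epsilon)\le4\ln(n/\epsilon)\le1.5n/\epsilon$, we have $J+3\le2n^4/\epsilon^2$. This bounds $|\mathcal C_\epsilon|$.

*Spanning trees.* The comparisons with $c=0$ show that $w$ and $w'$ have the same edges of positive weight. Both labels equal $1/2$ on components that miss $L$, so we discard these components. Contract $L$ to a single root, keeping parallel edges.

Let $\mu$ be the law on spanning trees $F$ of the resulting graph with $\mu(F)\propto\prod_{e\in F}w(e)$, and define $\mu'$ from $w'$. By Wilson's theorem [W96], the path in $F$ from $v$ to the root is distributed as the loop erasure of the walk from $v$ stopped at the root. Its last edge identifies the first node of $L$ visited. Thus $f_{w,L}(v)$ and $f_{w',L}(v)$ are the probabilities of the same event under $\mu$ and $\mu'$. It suffices to bound their total variation distance by $\epsilon$.

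*Blocks.* List the edges in decreasing order of $w$. Start a new block whenever the ratio of consecutive weights exceeds $\exp(J\eta)$. The comparisons give two facts.

1. If $e$ is in an earlier block than $e'$, then both $w(e)/w(e')$ and $w'(e)/w'(e')$ exceed $\exp(J\eta)\ge n^4/\epsilon$.
2. For consecutive edges of one block, the logarithms of their weight ratios under $w$ and $w'$ lie in a common interval $((j-1)\eta,j\eta]$ with $0\le j\le J$. Hence $\ln(w'/w)$ varies by at most $n^2\eta/2$ on each block.

*Greedy trees.* Call $F$ *greedy* if there is no spanning tree $F+e-e'$ with $e$ in an earlier block than $e'$. For fixed $(e,e')$ this exchange is injective, and by fact 1 it multiplies the probability by more than $n^4/\epsilon$. So the non-greedy trees have probability at most $(n^4/4)(\epsilon/n^4)=\epsilon/4$ under each law.

The edges of a greedy tree in the first $i$ blocks form a maximal forest of those blocks. Otherwise some edge $e$ of these blocks would have an edge $e'$ of a later block on its fundamental cycle. All greedy trees therefore have the same number of edges in each block.

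By fact 2, $\sum_{e\in F}\ln(w'(e)/w(e))$ varies by at most $n^3\eta/2=\epsilon/2$ over greedy trees. Conditioned on being greedy, the two laws thus have likelihood ratio at least $\exp(-\epsilon/2)$, and distance at most $\epsilon/2$. The total distance is at most $\epsilon/4+\epsilon/2+\epsilon/4$. ∎

### A.2 Proof of Theorem 4

Fix $w$. For $T\subset V$ write $a_T(v)=\phi(f_{w,T}(v),\tau(v))$, and let $R(T)$ be the mean of $a_T$ over $V\setminus T$. If $T\subseteq S$, a walk reports the same label for $S$ and $T$ unless the first node of $S$ that it visits lies outside $T$. Hence
$$|a_S(v)-a_T(v)|\le\beta\sum_{j\in S\setminus T}H_S(v,j),\qquad \sum_{j\in S}H_S(v,j)\le1.\tag{1}$$

We may assume $\beta K/\ell\le1/144$. Fix a sign $s\in\{\pm1\}$, and put $t=\sqrt{K/(28\beta\ell)}$ and $q=2t\le1/2$. Let $I$ contain each element of $L$ independently with probability $q$. Define
$$g_I(i)=\tfrac s2\big(a_{L\setminus I}(i)-R(L\setminus I)\big),\qquad M(L)=\mathbb E_I\prod_{i\in I}(1+g_I(i)).$$

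*Upper bound on $M$.* Given $T=L\setminus I$, the set $I$ is a uniform subset of $V\setminus T$ of size $\ell-|T|$. The numbers $1+\frac s2(a_T(v)-R(T))$, for $v\notin T$, are positive and have mean one. By Maclaurin's inequality, their product over a uniform subset of given size has expectation at most one. So $\mathbb E_LM(L)\le1$, and $\ln M(L)\le K$ with probability at least $1-e^{-K}$.

*Lower bound on $M$.* Fix $L$ and put
$$\Delta=\hat R(w,L)-R(L),\qquad z_i=\tfrac s2\big(a_{L\setminus\{i\}}(i)-R(L)\big).$$
Then $|z_i|\le\frac12$ and $\sum_{i\in L}z_i=s\ell\Delta/2$. Let $Q$ be the law under which each $i$ belongs to $I$ independently with probability $q(1+z_i)/(1+qz_i)$. This probability is at most $3t$. Changing measure gives
$$M(L)=\prod_{i\in L}(1+qz_i)\cdot\mathbb E_Q\prod_{i\in I}\frac{1+g_I(i)}{1+z_i}.$$
On $[-\frac12,\frac12]$, the function $\ln(1+x)$ is $2$-Lipschitz and at least $x-x^2$. Jensen's inequality yields
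$$\ln M(L)\ge st\ell\Delta-t^2\ell-\mathbb E_Q\sum_{i\in I}\Big(|a_{L\setminus I}(i)-a_{L\setminus\{i\}}(i)|+|R(L\setminus I)-R(L)|\Big).\tag{2}$$

By (1), the first terms in the sum contribute at most
$$\beta\sum_{i\ne j}Q(i,j\in I)\,H_{L\setminus\{i\}}(i,j)\le9\beta t^2\ell.$$

For the second terms, $R(L\setminus I)$ differs from the mean of $a_{L\setminus I}$ over $U$ by at most $|I|/|U|\le|I|/\ell$. Together with (1), this gives
$$|R(L\setminus I)-R(L)|\le\sum_{j\in I}c_j,\qquad c_j=\frac1\ell+\frac\beta{|U|}\sum_{u\in U}H_L(u,j).$$
Since $\sum_{j\in L}c_j\le2\beta$, these terms contribute at most $2\beta(3t+9t^2\ell)$.

Substituting in (2), we get $\ln M(L)\ge st\ell\Delta-28\beta t^2\ell-6\beta t$. So with probability at least $1-e^{-K}$,
$$s\Delta\le\frac K{t\ell}+28\beta t+\frac{6\beta}\ell\le\Big(2\sqrt{28}+\frac12\Big)\sqrt{\beta K/\ell}\le12\sqrt{\beta K/\ell}.$$
A union bound over the two signs completes the proof. ∎

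## B Lower bound on the number of labels

Any real numbers $E(u,v)$ on pairs become squared Euclidean distances after adding a large constant $C$. Indeed, the matrix with diagonal entries $C/2$ and off-diagonal entries $-E(u,v)/2$ is then a Gram matrix. Adding $C$ multiplies all Gaussian weights by a common factor and changes no prediction. We may therefore prescribe squared distances freely.

For $m\le n/10$, an *$m$-layout* consists of the following disjoint subsets of $V$:

- two *anchors* $A_0,A_1$, each of size $\lfloor n/5\rfloor$, with true labels $0$ and $1$;
- $m$ *groups*, each of size $\lfloor n/(2m)\rfloor$;
- a set $Z$ of at most $n/(30\ell)$ auxiliary nodes.

Any remaining nodes are *idle*. The next lemma is an instance of Assouad's method and applies to any labeling algorithm.

**Lemma 11.** *Let $n$ be large and $\ell\ge100$. Suppose that for each $b\in\{0,1\}^m$ the family contains a graph $w_b$ with the following properties whenever $L$ meets both anchors, whatever the labels outside the anchors.*

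1. *The predictions on the anchors are within $1/(100\ell)$ of the true labels.*
2. *If $L\cap Z=\emptyset$, the predictions on unlabeled nodes of group $i$ are within $1/10$ of $b_i$.*

*Then every learner has expected excess loss at least $\frac1{64}\min\{1,\sqrt{m/\ell}\}$ for some $\tau$.*

*Proof.* Let $\alpha=\frac18\min\{1,\sqrt{m/\ell}\}$ and draw $b$ uniformly. Independently, each node of group $i$ gets label $b_i$ with probability $\frac12+\alpha$, and auxiliary and idle nodes get uniform labels. We compare the learner with $w_b$. The expected loss of either is the average over $v\in V$ of its expected loss at $v$ given $v\notin L$. We condition on $v\notin L$ below.

At auxiliary and idle nodes both have expected loss $1/2$. The set $L$ misses some anchor with probability at most $2(5/6)^\ell\le1/(100\ell)$. So at an anchor node, $w_b$ has expected loss at most $1/(50\ell)$.

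At a node of group $i$, a prediction $y$ has expected loss
$$\tfrac12-\alpha\,\mathbb E[(2y-1)(2b_i-1)].$$
With probability at least $0.95$, $L$ meets both anchors and misses $Z$. For $w_b$ the correlation in this formula is therefore at least $0.95\cdot0.8-0.05=0.71$.

For the learner, given $L$, the correlation is at most the total variation distance between the laws of the observed labels under $b_i=0$ and $b_i=1$. Each labeled node of group $i$ contributes at most $16\alpha^2$ to the relative entropy, and the expected number of such nodes is at most $\ell/(2m)$. By the inequalities of Pinsker and Jensen, the correlation is at most $2\alpha\sqrt{\ell/m}\le1/4$.

The groups contain at least $0.4n$ nodes, and $1/\ell\le0.8\alpha$. The expected difference in loss is thus at least $0.4\cdot0.46\alpha-0.4/(50\ell)\ge\alpha/8$. Averaging over $\tau$ finishes the proof. ∎

*Proof of Theorem 7.* Let $k=\lfloor\frac18\log_2n\rfloor$, $N=2^k$, $Q=100N$ and $m=pk$. Index the groups by $(i,j)\in[p]\times[k]$. For each group, create a chain with nodes $z_1,\dots,z_N$ and the following arcs.

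- Every node of the group has an arc to $z_1$.
- Each $z_a$ has an *exit* arc to a node of $A_c$, where $c$ is the $j$th binary digit of $a-1$.
- For $a<N$, $z_a$ has arcs to $Q$ new *relay* nodes, each of which has an arc to $z_{a+1}$.

Each idle node has an arc to a node of $A_0$. The chains and relays form $Z$. For large $n$ we have $\ell|Z|\le101k\,n^{3/4}\le n/30$, so this is an $m$-layout.

Give rank $1$ to group and idle nodes, rank $2a$ to $z_a$, and rank $2a+1$ to its relays. A pair joined by an arc has the rank of the arc's tail. A pair inside an anchor has rank $2N+1$, and all other pairs have rank $0$. Set
$$d_i(e)^2=C-M\cdot\mathrm{rank}(e)+\psi_i(e),$$
where $\psi_i(e)=Q^a$ on arcs from $z_a$ to its relays in the chains $(i,\cdot)$, and $\psi_i(e)=0$ elsewhere.

Given $b$, let $a_i-1$ have binary digits $b_{i1},\dots,b_{ik}$, and put $\theta_i=Q^{1-a_i}$. As $M\to\infty$, the walk converges to one that follows only outgoing arcs until it reaches an anchor, and then moves uniformly inside that anchor. At $z_a$ in a chain $(i,\cdot)$, with $a<N$, it exits with probability
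$$\frac1{1+Q\exp(-Q^{1+a-a_i})}.$$
This is at most $3/Q$ for $a<a_i$ and at least $1-Q\exp(-Q)$ for $a=a_i$. So a walk from group $(i,j)$ exits at $z_{a_i}$, into $A_{b_{ij}}$, with probability more than $0.95$.

If $L$ meets both anchors, the limiting walk hits $L$ almost surely, so the hitting probabilities converge as well. There are finitely many choices of $b$ and $L$. Hence both conditions of Lemma 11 hold for large $M$. ∎

## C Min-cut

In this appendix $t=\exp(-2/\sigma^2)\in[\frac16,\frac14]$, which corresponds to $\sigma\in[\sigma_0,\sigma_1]$. We write the two labels as $\pm1$.

*From weights to points.* Suppose we want weights $t^{a(u,v)}$, with integer exponents at most $a_{\max}$. For each pair, introduce $a_{\max}-a(u,v)$ coordinates that equal $1$ only at $u$ and $v$. Add private coordinates until all points have the same number of ones. Then $\|u-v\|^2$ is a constant plus $2a(u,v)$. This gives the desired weights up to a common factor.

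*From energies to cuts.* Let $E$ be a multilinear polynomial of degree two in variables taking values $\pm1$. Suppose its coefficients are polynomials in $t$ of degree at most $r$ over $\frac12\mathbb Z$, and that every monomial $t^auv$ involving two variables has a nonpositive coefficient. Since $-uv/2=\mathbb I[u\ne v]-\frac12$, we can write $E$ as a function of $t$ plus a sum of *terms* $t^a\,\mathbb I[u\ne v]$, with repetitions. Here $u$ is a variable, and $v$ is a variable or a constant $\pm1$.

Create two labeled nodes for the constants and one node for each variable. For each term, create a node joined to $u$ with weight $t^{a-1}$ and to $v$ with weight $t^a$. Its best label is that of $u$, at cost $t^a\,\mathbb I[u\ne v]$. The other label costs at least $t^r$ more. So the least cut value for given values of the variables is $E$ plus a function of $t$.

*The basic energy.* For $x,x'\in\{\pm1\}^N$ let
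$$\lambda=10t-2,\qquad A=\sum_{i=1}^Nt^ix_i,\qquad B=-\sum_{i=1}^Nt^ix_i',$$
$$\Phi(x,x')=(\lambda-A)(\lambda-B)+\sum_{i=1}^Nt^{2i}(1+x_ix_i').$$
The quadratic part of $\Phi$ is $-\sum_{i\ne j}t^{i+j}x_ix_j'$, so $\Phi$ has the form above, with $O(N^2)$ terms.

Call $(x,x')$ *valid* if $x'=-x$. In that case $\Phi=(\lambda-A)^2$. Otherwise let $i$ be the first index with $x_i=x_i'$. Then $|A-B|\le2t^i/(1-t)$, so
$$\Phi\ge-\tfrac14(A-B)^2+2t^{2i}\ge\big(2-\tfrac{16}9\big)t^{2i}\ge\tfrac29t^{2N}.\tag{3}$$

At $t=\frac16$ we have $\lambda=-\frac13$ and $|A|<\frac15$. At $t=\frac7{30}$ we have $\lambda=\frac13>A$. So for every $x$ there is a $t_x\in(\frac16,\frac7{30})$ at which $\lambda=A$. Different $x$ give different $A$, because $t<\frac12$. Hence $(x,-x)$ is the unique minimizer of $\Phi$ at $t_x$.

*Proof of Theorem 9(a).* We reduce from Max-Cut: given a graph on $[N]$ with edge set $\Gamma$ and an integer $1\le k\le|\Gamma|$, is there a cut with at least $k$ edges? Put $r=4N+2$ and
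$$E_0=\Phi+t^r\Psi,\qquad\Psi=2k-1-\sum_{\{i,j\}\in\Gamma,\ i<j}(1+x_ix_j').$$
On valid states, $\Psi\le-1$ if $x$ cuts at least $k$ edges, and $\Psi\ge1$ otherwise. On all states, $t^r\Psi\ge-N^2t^r\ge-t^{2N}/256$. Consequently $E_0\ge t^r$ in each of three situations:

- the state is invalid, by (3);
- the state is valid and $x$ cuts fewer than $k$ edges;
- the state is valid and $t=\frac16$, since then $\Phi\ge(2/15)^2$.

Let $E_*(t)$ be the value of $E_0$ when all variables are $-1$. Then $E_*\le\frac14+\frac2{15}<\frac12$. Add a variable $z$ and set
$$E=E_0+\frac{1-z}2\Big(\sum_{i=1}^N(2+x_i+x_i')-E_*(t)\Big).$$
If $z=1$, then $E=E_0$. If all variables including $z$ are $-1$, then $E=0$. Every other state with $z=-1$ has $E\ge1$.

The energy $E$ has the required form, with $O(N^2)$ terms. Build its graph. Attach pendant nodes to $z$ by edges of weight $1$ until they form a $1-\delta$ fraction of the unlabeled nodes. Give all remaining pairs weight $t^{r+n}$, where $n$ is the number of nodes. These pairs weigh at most $t^r/8$ in total. Let every unlabeled node have true label $+1$. The instance has polynomial size.

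If there is no cut with $k$ edges, or if $t=\frac16$, the unique min-cut labels every unlabeled node $-1$ and has error $1$.

If $x$ cuts at least $k$ edges, then at $t_x$ the state $(x,-x,1)$ has $E\le-t^r$, while all states with $z=-1$ have $E\ge0$. Every min-cut then labels $z$ and its pendant nodes $+1$, and has error at most $\delta$. Finally, $t_x<7/30$ corresponds to $\sigma<1.173<\sigma_1-0.025$. ∎

*Proof of Theorem 9(b).* Let $m=N=\lfloor cn^{1/3}\rfloor$, and let $Z$ consist of the unlabeled nodes in the graph of $\Phi$. For small $c$ we have $|Z|=O(N^2)\le n/(30\ell)$. Identify the two constant nodes with one node of each anchor. Choose the remaining weights as integer powers of $t$ such that the following hold at each of the finitely many values $t_x$.

- Each pair inside an anchor outweighs all pairs not inside an anchor together.
- Each node of group $i$ is joined to $x_i$ by an edge that outweighs all its other edges together.
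- The pairs that lie neither inside an anchor nor in the graph of $\Phi$ weigh less in total than the gap between the two smallest cut values of that graph.

If $L$ meets both anchors, the min-cut labels the anchors correctly. If also $L\cap Z=\emptyset$, then at $t_x$ it gives the variables the values $(x,-x)$ and gives the unlabeled nodes of group $i$ the label $x_i$. Lemma 11 applies with $m\ge\ell$. ∎

## D Exact rounding

Write $s=1/\sigma^2$. A *program* is a simple directed graph with layers $0,\dots,h$ and arcs only from each layer to the next. It has a source in layer $0$ and a single sink in layer $h$. Each arc $e$ has a label $c_e\exp(-sd_e)$, with $c_e,d_e\in\mathbb R$. The program computes the sum $F(s)$, over paths from source to sink, of the product of the labels.

**Lemma 12.** *Suppose a program with $N$ nodes computes $F$, and $F$ has no zero in a finite set $\Sigma\subset(0,\infty)$. There is a Euclidean instance with $O(N)$ points on which, for each $s\in\Sigma$, the rounded harmonic labels have error below $1/2$ if $F(s)>0$ and above $1/2$ if $F(s)<0$.*

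*Proof.* Duplicate the source until its copies form a strict majority of the nodes. Replace each node $u$ by two points $u^+,u^-$ with true labels $1,0$. Only the two points of the sink are labeled. Regard $c$ and $d$ as functions on unordered pairs, equal to $0$ where there is no arc. Up to an additive constant, set the squared distances to be

- $0$ between $u^+$ and $u^-$;
- $M+d_{uv}$ between $u^\pm$ and $v^\pm$;
- $M+d_{uv}+\eta c_{uv}$ between $u^\pm$ and $v^\mp$.

By symmetry and uniqueness, the harmonic labels have the form $f(u^\pm)=(1\pm g(u))/2$, with $g=1$ at the sink. At any other node, the harmonic equation reads
$$\big(2+O(\exp(-sM))\big)\,g(u)=\exp(-sM)\sum_{v\ne u}\exp(-sd_{uv})\big(1-\exp(-s\eta c_{uv})\big)\,g(v).$$
For large $M$, iterating expresses $g(u)$ as a convergent sum over walks from $u$ to the sink that use arcs in either direction. From a source, the walks of length $h$ are the directed paths, and all other walks are longer. So at each source $u$,
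$$\lim_{\eta\downarrow0}\ \lim_{M\to\infty}\Big(\frac{2\exp(sM)}{s\eta}\Big)^hg(u)=F(s).$$
Choose $\eta$ small and then $M$ large. For all $s\in\Sigma$, the source points are then all labeled correctly if $F(s)>0$ and all wrongly if $F(s)<0$. ∎

*Proof of Theorem 10.*

*Lower bound.* There are acyclic graphs on $\nu$ nodes, with arc lengths $a_e+sb_e$, in which the distance from source to sink has $N=\nu^{\Omega(\log\nu)}$ linear pieces as a function of $s$ [C83, MS01]. Subdividing arcs makes such a graph layered and keeps its size polynomial. Choose a point $s_i$ inside each piece. After translating $s$ and slightly perturbing the $a_e$, all $s_i$ are positive and have unique, pairwise distinct shortest paths $\pi_i$.

Label the arcs by $\pm\exp(-M(a_e+sb_e))$. For large $M$, the sign of $F(s_i)$ is the product of the signs along $\pi_i$. Create $m$ programs by choosing all signs independently at random. The paths are distinct nonempty sets of arcs, so their sign vectors in $\{\pm1\}^m$ are uniform and pairwise independent.

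By Chebyshev's inequality, a given vector is missed with probability at most $2^m/N$. If $4^m<N$, some choice of signs therefore realizes every vector. Lemma 12 gives $\Omega(\log^2\nu)$ shattered instances of size $\nu^{O(1)}$.

*Upper bound.* By the spanning tree formula of Appendix A.1, $f(v)-\frac12$ has the sign of a sum of at most $n^n$ exponentials in $s$. By Descartes' rule, this sum vanishes identically or has fewer than $n^n$ zeros. A count of this kind also appears in [WMHL26]. Hence $m$ instances have $O(mn^{n+1})$ joint labelings as $s$ varies, and shattering forces $m=O(n\log n)$.

*The permanent.* Suppose the permanent has determinantal representations of polynomial size over $\mathbb R$. The polynomials
$$G_k(X)=\sum_{x\in\{0,1\}^k}\ \prod_{i\le j}\big(1-x_ix_j+x_ix_jX_{ij}\big)$$
form a family in VNP, so they are projections of permanents of polynomial size [V79]. Determinants have layered branching programs of polynomial size [MV97]. So $G_k$ has a layered branching program of size $k^{O(1)}$ whose labels are affine in $X$.

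Substitute
$$X_{ij}=\exp(-M2^{i+j+1})\quad(i<j),\qquad X_{ii}=\exp(-M4^i+M2^{i+1}s),$$
and negate $X_{aa}$ for one chosen index $a$. Replace each arc by parallel paths of length two, one for each summand of its label. This gives a program of size $k^{O(1)}$ that computes
$$F_a(s)=\exp(Ms^2)\sum_x(-1)^{x_a}\exp\big(-M(\nu_x-s)^2\big),\qquad\nu_x=\sum_{i=1}^k2^ix_i.$$

The numbers $\nu_x$ are distinct even integers. For large $M$, the sign of $F_a(\nu_x+\frac12)$ is therefore $(-1)^{x_a}$ for all $x$ and $a$. By Lemma 12, the programs for $F_1,\dots,F_k$ give $k$ shattered instances of size $k^{O(1)}$. Thus $P(n)=n^{\Omega(1)}$, which proves the last claim by contraposition. ∎
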